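\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A SHORT PROOF OF THE FORWARD ERROR THEOREM FOR THREE-PRECISION GADI ITERATIVE REFINEMENT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the forward error theorem of Ge and Zhang for GADI-IR, a three-precision form of the general alternating-direction implicit iteration. We work in their normwise rounding model. One three-term telescoping identity bounds both the size and the error of the computed correction. It shows that their long convergence coefficient is an upper bound for a simple expression in product form, and it gives their backward error theorem as well, with the iteration matrix of the residual corrected. No higher-order term is dropped. The printed forward constants are obtained when the unspecified constant of the update step is chosen with a margin of two. Without that margin, one factor $4$ in a second-order term may have to be $8$, which is also what the original argument yields. For splittings with one positive definite and one positive semidefinite part, the contraction factor in the theorem is below one in a weighted norm, though not always in the $2$-norm.
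\end{abstract}

\noindent\textbf{Key words.} Mixed precision, iterative refinement, alternating-direction implicit method, rounding error analysis.

\noindent\textbf{MSC codes.} 65G50, 65F10

\section{Introduction}

\subsection{Background}
Low-precision arithmetic is fast, and iterative refinement is the standard way of using it to solve $Ax=b$ accurately. Each step forms a residual, computes a correction cheaply, and updates the solution. Langou et al.\ \cite{Langou} analyze this process in two precisions, and Carson and Higham \cite{CH} in three. Bai and Rozlo\v{z}n\'{\i}k \cite{BR} study splitting iterations with inexact inner solves in finite precision. Recent work on other mixed-precision stationary schemes includes \cite{LAJD,YS}.

Jiang, Su and Zhang \cite{JSZ} introduced the general alternating-direction implicit (GADI) framework, in which the correction comes from two shifted linear systems. Ge and Zhang \cite{GZ} solve these systems in low precision and call the method GADI-IR. Their main theorem \cite[Theorem 2.3]{GZ} is the forward estimate
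\[
\|x-\hat x_{k+1}\|\le\alpha_F\|x-\hat x_k\|+\beta_F\|x\|,
\]
with explicit $\alpha_F$ and $\beta_F$. A companion result \cite[Theorem 2.6]{GZ} treats the backward error.

The closest later work is by Ge, Vieubl\'e and Zhang \cite{GVZ}. Their estimates are of first order, have unspecified constants, and use different condition numbers, which can be sharper. Those variants are not reproved here.

\subsection{Challenges}
The proofs in \cite{GZ} and \cite{GVZ} follow the same plan. They substitute two perturbed inverses into the error recurrence, multiply out, and bound the cross terms. They then make a second pass through the solves to bound the size of the correction, and repeat the estimates for the backward error. With explicit constants this takes several pages.

Two details of the statement also need care. First, $\beta_F$ is printed with a factor $4$ where the preceding line of \cite[(2.15)]{GZ} gives $8$. Second, $\alpha_F$ contains a factor $\lambda$ for the iteration matrix $T$, and \cite{GZ} infers $\lambda<1$ from $\rho(T)<1$. As \cite{GVZ} observes, convergence does not force $\|T\|_2<1$, so the choice of norm matters.

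\subsection{Contribution}
We bound a single quantity: the error of the computed correction \emph{plus} the natural bound for the exact correction. Each inner solve multiplies the bound for this sum by one scalar factor, so no matrix product has to be expanded. The sum also dominates the computed correction, so no second pass is needed. In the rounding model of \cite{GZ}, this gives the following results.
\begin{itemize}
\item A forward bound in product form holds in every induced norm. It implies the theorem of \cite{GZ} with its printed constants when the unspecified function $\varphi_2(n)$ has a margin of two, and with $8$ for $4$ in any case (Theorem~\ref{thm:F}).
\item The backward theorem follows from the same lemma, with its printed constants and with $\lambda$ referring to $ATA^{-1}$ (Theorem~\ref{thm:B}).
\item Two examples show that these qualifications cannot be omitted within the model (section~\ref{sec:ex}).
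\end{itemize}
Telescoping is the classical way to bound a product of perturbed matrices \cite[Chapter 3]{Higham}. The contribution here is its arrangement for GADI-IR. No result from the literature is needed in the proofs.

\subsection{Preliminaries}
Throughout, $\|\cdot\|$ is any vector norm or its induced matrix norm, and $\kappa(X)=\|X\|\|X^{-1}\|$. Let $A=M+N$ be a nonsingular real or complex matrix, let $\alpha>0$ and $0\le\omega<2$, and put
\[
H=\alpha I+M,\qquad S=\alpha I+N,\qquad p=(2-\omega)\alpha .
\]
We assume that $H$ and $S$ are nonsingular. The condition number used in \cite{GZ} is
\[
\hat\kappa(HS)=\kappa(H)\kappa(S)\frac{\alpha\|H\|+\alpha\|S\|+2\alpha^2}{\|H\|\|S\|}.
\]
We abbreviate
\[
\sigma=p\|S^{-1}\|\|H^{-1}\|,\qquad c=\sigma\|A\|,\qquad
\hat c=(2-\omega)\hat\kappa(HS)=\sigma(\|H\|+\|S\|+2\alpha).
\]
Since $A=H+S-2\alpha I$, we have $c\le\hat c$. The computed iterate $\hat x_k$ has error $e_k=x-\hat x_k$ and exact residual $r_k=b-A\hat x_k=Ae_k$.

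\section{Error analysis}

\subsection{GADI-IR framework}
One step of GADI-IR consists of the following operations, with the precisions named as in \cite{GZ}.
\begin{center}
\begin{tabular}{lll}
\hline
1. & Form $\hat r\approx b-A\hat x_k$ & in precision $u_f$, then round to $u_r$\\
2. & Solve $H\hat z\approx\hat r$ & in precision $u_r$\\
3. & Solve $S\hat y\approx p\hat z$ & in precision $u_r$\\
4. & Update $\hat x_{k+1}\approx\hat x_k+\hat y$ & in precision $u$\\
\hline
\end{tabular}
\end{center}
In exact arithmetic the correction is $Br_k$ and the new error is $Te_k$, where
\[
B=pS^{-1}H^{-1},\qquad T=I-BA=S^{-1}H^{-1}\bigl(\alpha^2I+MN-(1-\omega)\alpha A\bigr).
\]
Note that $\|B\|\le\sigma$.

The next fact is used only to provide a norm in which $\lambda<1$. Its proof is the classical Cayley transform argument \cite{Kellogg,BGN}, combined with an identity from \cite{JSZ}.

\begin{proposition}\label{prop:T}
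If $M+M^*$ is positive definite and $N+N^*$ is positive semidefinite, then $q_0=\|STS^{-1}\|_2<1$. That is, $T$ is a strict contraction in the norm $v\mapsto\|Sv\|_2$.
\end{proposition}

\begin{proof}
Let $C_U=(\alpha I-U)(\alpha I+U)^{-1}$. The identity
\[
\|(\alpha I+U)v\|_2^2-\|(\alpha I-U)v\|_2^2=2\alpha\,v^*(U+U^*)v
\]
gives $\|C_M\|_2<1$ and $\|C_N\|_2\le1$. Since $2\alpha A=HS-(\alpha I-M)(\alpha I-N)$, we have
\[
STS^{-1}=I-pH^{-1}AS^{-1}=\tfrac\omega2I+\bigl(1-\tfrac\omega2\bigr)C_MC_N ,
\]
and the last matrix has $2$-norm less than one.
\end{proof}

Sections~\ref{sec:F} and~\ref{sec:B} contain the forward and backward analyses. Section~\ref{sec:ex} gives the examples, and section~\ref{sec:con} concludes.

\subsection{Forward analysis}\label{sec:F}
We use the rounding model of \cite{GZ}, which ignores underflow and overflow. At a fixed step $k$,
\begin{gather}
\|\hat r-r_k\|\le u_r\|r_k\|+w\bigl(\|A\|\|\hat x_k\|+\|b\|\bigr),\qquad w=(1+u_r)u_f,\label{m1}\\
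(H+G)\hat z=\hat r,\qquad (S+F)\hat y=p\hat z,\qquad H+G,\ S+F\ \text{nonsingular},\label{m2}\\
\hat x_{k+1}=\hat x_k+\hat y+\Delta x,\qquad \|\Delta x\|\le\nu\bigl(\|\hat x_k\|+\|\hat y\|\bigr).\label{m3}
\end{gather}
In the $1$-, $2$- and $\infty$-norms, floating-point addition satisfies \eqref{m3} with $\nu=u$. The bounds of \cite{GZ} are stated in terms of
\[
\bar u=\varphi_2(n)u\ge\nu,
\]
where the function $\varphi_2$ is left unspecified.

Put $L=-(H+G)^{-1}G$ and $J=-(S+F)^{-1}F$. Then \eqref{m2} gives
\begin{equation}\label{rel}
\hat z-H^{-1}\hat r=LH^{-1}\hat r,\qquad \hat y-pS^{-1}\hat z=pJS^{-1}\hat z .
\end{equation}
The quantity $\theta$ of \cite{GZ} is defined by $1+\theta=(1+\|L\|)(1+\|J\|)$.

The analysis in \cite{GZ} takes place in the regime $\|L\|,\|J\|\le1$, where $\theta\le3$. A backward stable solver is in this regime under the usual smallness condition. Indeed, if $\|G\|\le\phi(n)u_r\|H\|$ and $\phi(n)\kappa(H)u_r\le\frac12$, then $\|H^{-1}\|\|G\|\le\frac12$. Hence $\|v\|\le\|H^{-1}\|\|(H+G)v\|+\frac12\|v\|$ for all $v$, so $H+G$ is nonsingular and
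\begin{equation}\label{small}
\|L\|\le\|(H+G)^{-1}\|\|G\|\le2\|H^{-1}\|\|G\|\le1 .
\end{equation}
The same argument applies to $J$. (In \cite{GZ}, $G$ and $F$ are scaled by $\|M\|$ and $\|N\|$. The scaling plays no role below.)

\begin{lemma}\label{lem}
Suppose that $R,h,s\ge0$ satisfy $\|r_k\|+\|\hat r-r_k\|\le R$ and
\[
\|\hat z-H^{-1}\hat r\|\le h\|H^{-1}\|\|\hat r\|,\qquad
\|\hat y-pS^{-1}\hat z\|\le sp\|S^{-1}\|\|\hat z\| .
\]
Then
\[
\|\hat y\|\ \le\ \sigma\|r_k\|+\|\hat y-Br_k\|\ \le\ (1+h)(1+s)\,\sigma R .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\|B\|\le\sigma$. For the second, note that $\|\hat r\|\le R$ and $\|\hat z\|\le(1+h)\|H^{-1}\|R$. The three terms of
\[
\hat y-Br_k=B(\hat r-r_k)+pS^{-1}(\hat z-H^{-1}\hat r)+(\hat y-pS^{-1}\hat z)
\]
therefore have norms at most $\sigma(R-\|r_k\|)$, $h\sigma R$ and $s(1+h)\sigma R$. Add these bounds.
\end{proof}

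Part (ii) of the following theorem is \cite[Theorem 2.3]{GZ}, written with the abbreviations $\hat c$, $\bar u$ and $w$.

\begin{theorem}\label{thm:F}
Assume \eqref{m1}--\eqref{m3}, and let $\Pi=(1+\nu)(1+\theta)(1+u_r)$.

\textup{(i)} We have $\|e_{k+1}-Te_k\|\le a\|e_k\|+\beta\|x\|$, where
\[
a=\nu+c\bigl(\Pi(1+u_f)-1\bigr),\qquad \beta=\nu+2c\,\Pi u_f .
\]

\textup{(ii)} Let $\theta\le3$, let $\lambda$ satisfy $\|Te_k\|\le\lambda\|e_k\|$, and choose $\varphi_2(n)$ so that $\bar u\ge2\nu$. Then
\[
\|x-\hat x_{k+1}\|\le\alpha_F\|x-\hat x_k\|+\beta_F\|x\|,
\]
where
\begin{align*}
\alpha_F&=\lambda+\hat c\theta+\bar u+4\hat c\bar u(1+u_r)(1+u_f)+4\hat cu_r+4\hat cw,\\
\beta_F&=\bar u+4\hat c\bar uw+8\hat cw .
\end{align*}

\textup{(iii)} If $\bar u\ge2\nu$ is weakened to $\bar u\ge\nu$, then \textup{(ii)} holds with $8\hat c\bar uw$ in place of $4\hat c\bar uw$ in $\beta_F$. It holds unchanged if, in addition, $\theta\le3-2\bar u$.
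\end{theorem}

\begin{proof}
By \eqref{m1} and \eqref{rel}, Lemma~\ref{lem} applies with $h=\|L\|$, $s=\|J\|$ and
\begin{equation}\label{R}
R=(1+u_r)\bigl(\|r_k\|+u_f(\|A\|\|\hat x_k\|+\|b\|)\bigr).
\end{equation}
Since $Te_k=e_k-Br_k$, the update \eqref{m3} reads
\begin{equation}\label{step}
Te_k-e_{k+1}=(\hat y-Br_k)+\Delta x .
\end{equation}
The lemma bounds both $\hat y-Br_k$ and $\hat y$, so
\begin{align*}
\|e_{k+1}-Te_k\|&\le\nu\|\hat x_k\|+(1+\nu)(1+\theta)\sigma R-\sigma\|r_k\|\\
&=\nu\|\hat x_k\|+\sigma(\Pi-1)\|r_k\|+\sigma\Pi u_f\bigl(\|A\|\|\hat x_k\|+\|b\|\bigr).
\end{align*}
Inserting $\|r_k\|\le\|A\|\|e_k\|$, $\|\hat x_k\|\le\|x\|+\|e_k\|$ and $\|b\|\le\|A\|\|x\|$ proves (i).

For (ii) and (iii), write the same coefficients as
\[
a=\nu+c\theta+(1+\theta)c\bigl(\nu(1+u_r)(1+u_f)+u_r+w\bigr),\qquad
\beta=\nu+2(1+\theta)(1+\nu)cw .
\]
From $c\le\hat c$, $\nu\le\bar u$ and $1+\theta\le4$ we get $\lambda+a\le\alpha_F$. The factor $2(1+\theta)(1+\nu)$ is at most $8+8\nu$. This is always at most $8+8\bar u$, and is at most $8+4\bar u$ when $\bar u\ge2\nu$. If $\theta\le3-2\bar u$, the factor is at most $(8-4\bar u)(1+\bar u)\le8+4\bar u$.
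\end{proof}

Thus the printed constants are valid for every $\varphi_2(n)\ge2$ in the $1$-, $2$- and $\infty$-norms. One may always take $\lambda=\|T\|$. Under the hypotheses of Proposition~\ref{prop:T}, with the model read in the norm $\|S\cdot\|_2$, this gives $\lambda=q_0<1$.

If $\alpha_F<1$ and $\beta_F$ are valid at every step, summing a geometric series gives the limiting accuracy of \cite[Corollary 2.4]{GZ}, in the form $\limsup_k\|e_k\|\le\beta_F\|x\|/(1-\alpha_F)$. Part (i) also covers norms in which $\|T\|\ge1$, by a standard change of norm.

\begin{corollary}\label{cor}
Suppose that $\|T^j\|\le Cq^j$ for all $j\ge0$, where $q>0$. Suppose also that the inequality of Theorem~\ref{thm:F}\textup{(i)} holds at every step with fixed $a$ and $\beta$. If $\tau=q+Ca<1$, then
\[
\|e_k\|\le C\tau^k\|e_0\|+\frac{C\beta}{1-\tau}\|x\| .
\]
\end{corollary}

\begin{proof}
The norm $|v|=\sup_{j\ge0}q^{-j}\|T^jv\|$ satisfies $\|v\|\le|v|\le C\|v\|$ and $|Tv|\le q|v|$. Hence $|e_{k+1}|\le\tau|e_k|+C\beta\|x\|$, and the claim follows by induction.
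\end{proof}

Such a $C$ exists for every $q>\rho(T)$. In particular, whenever $\rho(T)<1$, the proof supplies a norm in which $\lambda<1$. In the setting of Proposition~\ref{prop:T} and in the $2$-norm, one may take $C=\kappa_2(S)$ and any positive $q\ge q_0$.

\subsection{Backward analysis}\label{sec:B}
Put $Q=-G(H+G)^{-1}$ and $P=-F(S+F)^{-1}$. The quantity $\eta$ of \cite{GZ} is defined by $1+\eta=(1+\|Q\|)(1+\|P\|)$. The bound \eqref{small} applies equally to $Q$ and $P$, so the same smallness condition gives $\eta\le3$.

\begin{theorem}\label{thm:B}
Assume \eqref{m1}--\eqref{m3}, with $\eta\le3$ and $\nu\le\bar u<1$. Let $\lambda$ and $\gamma$ satisfy $\|ATA^{-1}r_k\|\le\lambda\|r_k\|$ and $0<\|\hat x_k\|\le\gamma\|\hat x_{k+1}\|$. Then
\[
\frac{\|r_{k+1}\|}{\|A\|\|\hat x_{k+1}\|}\le\alpha_B\frac{\|r_k\|}{\|A\|\|\hat x_k\|}+\beta_B,
\]
where
\[
\alpha_B=\gamma\bigl(\lambda+\hat c\eta+4\hat cu_r+4\hat cw\bigr),\qquad
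\beta_B=8\gamma\hat cw+\frac{(1+2\gamma)\bar u}{1-\bar u}.
\]
\end{theorem}

\begin{proof}
Since $LH^{-1}=H^{-1}Q$ and $JS^{-1}=S^{-1}P$, Lemma~\ref{lem} also applies with $h=\|Q\|$, $s=\|P\|$ and $R$ as in \eqref{R}. Using $\|b\|\le\|r_k\|+\|A\|\|\hat x_k\|$, we obtain
\begin{align*}
\|A\|\|\hat y-Br_k\|&\le c\eta\|r_k\|+c(1+\eta)(R-\|r_k\|)\\
&\le\hat c(\eta+4u_r+4w)\|r_k\|+8\hat cw\|A\|\|\hat x_k\| .
\end{align*}
Substituting $\hat y=\hat x_{k+1}-\hat x_k-\Delta x$ in \eqref{m3} gives $(1-\bar u)\|\Delta x\|\le(1+2\gamma)\bar u\|\hat x_{k+1}\|$. By \eqref{step},
\[
r_{k+1}=ATA^{-1}r_k-A(\hat y-Br_k)-A\Delta x .
\]
Take norms, divide by $\|A\|\|\hat x_{k+1}\|$, and use $1/\|\hat x_{k+1}\|\le\gamma/\|\hat x_k\|$.
\end{proof}

These are the constants of \cite[Theorem 2.6]{GZ}, because
\[
\frac{(1+2\gamma)\bar u}{1-\bar u}=\gamma\bar u+\frac{\bar u\,(1+(1+\bar u)\gamma)}{1-\bar u}.
\]
The proof in \cite{GZ} has $T$ where $ATA^{-1}$ is needed. The correct matrix already appears in \cite{GVZ}. Since $H^{-1}(ATA^{-1})H=STS^{-1}$, the hypotheses of Proposition~\ref{prop:T} allow $\lambda=q_0<1$ here in the norm $\|H^{-1}\cdot\|_2$.

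\section{Examples}\label{sec:ex}

\subsection{The second-order constant}
Take $n=1$, $M=N=1$, $b=2$ and $\hat x_k=x=1$, with $\nu,u_f>0$. Choose
\[
\hat r=4w,\qquad G=F=-g\quad(0<g<\tfrac12),\qquad \Delta x=\nu(1+\hat y).
\]
These errors satisfy \eqref{m1}--\eqref{m3}. They also satisfy the smallness condition with $\phi(n)u_r=g$, under either scaling of $G$ and $F$. We find
\[
c=\frac{2p}{(1+\alpha)^2},\qquad \hat c=(1+2\alpha)c,\qquad
1+\theta=\frac{(1+\alpha)^2}{(1+\alpha-g)^2},\qquad \hat y=2(1+\theta)cw .
\]
Hence $|e_{k+1}|=\nu+2(1+\theta)(1+\nu)cw=\beta$, so the coefficient $\beta$ of Theorem~\ref{thm:F}(i) is attained.

With $\bar u=\nu$, the printed bound is $\beta_F=\nu+(8+4\nu)(1+2\alpha)cw$. As $\alpha\to0$ and $g\to\frac12$,
\[
2(1+\theta)(1+\nu)\to8+8\nu,\qquad (8+4\nu)(1+2\alpha)\to8+4\nu .
\]
Without a margin in $\varphi_2$ or in $\theta$, the printed bound can therefore fail, and $8$ is the least factor that can replace $4$. This is a statement about the error model. We do not claim that a particular arithmetic produces these errors.

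\subsection{The contraction factor}
Take $\alpha=1$, $\omega=0$ and the symmetric positive definite matrices
\[
M=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad N=\begin{pmatrix}1&0\\0&11\end{pmatrix}.
\]
Then
\[
T=\frac5{24}\begin{pmatrix}0&6\\0&1\end{pmatrix},\qquad
ATA^{-1}=\frac5{48}\begin{pmatrix}-1&3\\-1&3\end{pmatrix}.
\]
Although $\rho(T)=5/24$, an exact step enlarges the error $(0,1)^{\mathsf T}$ by a factor of at least $5/4$ in the $1$-, $2$- and $\infty$-norms. No $\lambda<1$ is valid for this step in those norms.

Interchanging $M$ and $N$ interchanges the two displayed matrices and transposes them. Then $\|T\|_2<1/2$, while $\|ATA^{-1}\|_2>5/4$. Thus Theorem~\ref{thm:B} would be false with $\lambda=\|T\|$, even in exact arithmetic.

\section{Conclusion and Future work}\label{sec:con}
In the normwise model of \cite{GZ}, both error theorems for GADI-IR follow from Lemma~\ref{lem}, with $\varphi_2$ and $\lambda$ read as in Theorems~\ref{thm:F} and~\ref{thm:B}. The lemma also applies directly to inner iterations stopped at relative residuals $h$ and $s$. Theorem~\ref{thm:F}(i) then holds with $1+\theta=(1+h)(1+s)$, by the same proof. It would be useful to extend the argument to underflow in half precision, which the present model excludes.

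\begin{thebibliography}{99}

\bibitem{BGN}
Z.-Z. Bai, G. H. Golub, and M. K. Ng, \emph{Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems}, SIAM J. Matrix Anal. Appl., 24 (2003), pp.~603--626.

\bibitem{BR}
Z.-Z. Bai and M. Rozlo\v{z}n\'{\i}k, \emph{On the numerical behavior of matrix splitting iteration methods for solving linear systems}, SIAM J. Numer. Anal., 53 (2015), pp.~1716--1737.

\bibitem{CH}
E. Carson and N. J. Higham, \emph{Accelerating the solution of linear systems by iterative refinement in three precisions}, SIAM J. Sci. Comput., 40 (2018), pp.~A817--A847.

\bibitem{GVZ}
J. Ge, B. Vieubl\'e, and J. Zhang, \emph{Mixed precision general alternating-direction implicit method for solving large sparse linear systems}, arXiv:2512.21164, 2025.

\bibitem{GZ}
J. Ge and J. Zhang, \emph{Three-precision iterative refinement with parameter regularization and prediction for solving large sparse linear systems}, arXiv:2501.04229, 2025.

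\bibitem{Higham}
N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{JSZ}
K. Jiang, X. Su, and J. Zhang, \emph{A general alternating-direction implicit framework with Gaussian process regression parameter prediction for large sparse linear systems}, SIAM J. Sci. Comput., 44 (2022), doi:10.1137/21M1450197.

\bibitem{Kellogg}
R. B. Kellogg, \emph{Another alternating-direction-implicit method}, J. Soc. Indust. Appl. Math., 11 (1963), pp.~976--979.

\bibitem{Langou}
J. Langou, J. Langou, P. Luszczek, J. Kurzak, A. Buttari, and J. Dongarra, \emph{Exploiting the performance of 32 bit floating point arithmetic in obtaining 64 bit accuracy}, LAPACK Working Note 175, 2006.

\bibitem{LAJD}
N. Lindquist, D. Appelhans, C. W. Jackson, and J. M. Derlaga, \emph{A mixed-precision model for matrix-splitting methods}, arXiv:2610.06414, 2026.

\bibitem{YS}
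I. Yamazaki and D. B. Szyld, \emph{Mixed-precision stationary iterations}, arXiv:2612.03055, 2026.

\end{thebibliography}
\end{document}
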